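# Unimodal Bandits on Every Tree

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic bandits whose arms are the vertices of a tree and whose expected reward falls by at least $D$ along each edge leading away from the best arm. We attach to each tree an explicit sequence of numbers, its search profile. Apart from a term logarithmic in the horizon, the minimax regret lies between the largest term of this profile and its sum. This determines the regret, on every tree of diameter at most $1/(8D)$ and at every horizon, within a factor $O(\log(1/D))$. For paths, star-shaped trees, combs and complete trees, it determines the regret within a universal constant.

## 1. Introduction

Unimodality lets a learner discard a whole subtree of arms after sampling only a few of them. Consider a tree with $m$ vertices, maximal degree $d$ and diameter $\ell$, on which neighboring expected rewards differ by at least $D$. Theorem 5.1 of Yu & Mannor (2011) bounds the regret after $T$ rounds by a quantity whose leading term is of order $(d\ell/D^2)\log(dT)$. Later work found the optimal coefficient of $\log T$, with remainder terms at least linear in $m$. On a large tree these remainders dominate. We ask what the regret is, in finite time, on a given tree.

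The first contribution is an algorithm whose regret is governed by the shape of the tree. Its guarantee is never worse than

$$O\Big(\frac dD\log\Big(1+\frac{TD^2}{d}\Big)+\frac{d\log_d m}{D^2}\Big).$$

This divides the coefficient of $\log T$ in the bound of Yu and Mannor by $\ell/D$, and the remainder is logarithmic in $m$. On many trees the remainder is far smaller. It disappears on star-shaped trees, whatever the length of the branches, and it is of order $D^{-10/9}$ on a large comb.

The second contribution is a lower bound for each tree with $D\ell\le1/8$. It shows that the algorithm is minimax optimal on that tree within a factor $O(\log\min\{2d\ell,1/D\})$. The factor is a universal constant in the examples above, and also on complete trees, which are the hardest trees of a given size and degree.

Section 2 reviews earlier work. Section 3 gives the model and defines the profile. Section 4 builds three sampling routines. The main results are the upper bound of Section 5 and the lower bound of Section 6. Section 7 lists what remains open. All proofs are in the appendices.

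## 2. Related Works

The model is that of Yu & Mannor (2011). Combes & Proutiere (2014) showed that the optimal coefficient of $\log T$ involves only the neighbors of the best arm, and attained it with OSUB. Their finite-time bound allows $O(1/D^2)$ pulls of every other arm. Thompson sampling (Paladino et al., 2017; Trinh et al., 2020) and IMED (Saber et al., 2020) have also been adapted to this setting. Saber et al. give a dichotomic variant for large trees, but its proved remainder is still polynomial in $m$. The lower bound used in these works is asymptotic and does not see the tree beyond the neighbors of the optimum. Ours holds in finite time and depends on the whole tree.

Correcting a noisy search by backtracking is due to Feige et al. (1994). Cheshire et al. (2020) use it for bandits with shape constraints. The quantity $d\log_d m$ is the worst-case order of noiseless edge search on trees (Emamjomeh-Zadeh et al., 2016). Our problem differs in two ways: distant vertices are cheaper to compare than neighbors, and we pay regret instead of samples. To control the regret of comparisons we use the unbalanced version, due to Lattimore (2015), of the MOSS algorithm of Audibert & Bubeck (2009).

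Our lower bound hides an ascending path, a standard device in local search (Aldous, 1983; see Brânzei et al., 2026, for trees). The path is drawn from flows dual to cutsets, as in Lyons (1990). Cutsets weighted by negative powers of the depth appear in the branching-ruin number of Collevecchio et al. (2017). The recursion that defines our profile is in the spirit of the Strahler number.

## 3. Trees: Examples and Assumptions

Three families serve as examples. A *star-shaped tree* has at most one vertex of degree above two; this includes paths and the graph in the experiment of Yu and Mannor. The *comb* of order $n\ge3$ has a spine of $n$ vertices, each carrying a tooth, which is a path of $n$ further vertices. It models their example of offers ordered by quality and then by price. A *complete tree* has all leaves at one depth and the same number $\kappa\ge2$ of children at each other vertex.

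In general, $\mathcal G$ is a tree on a set $\mathcal V$ of $m\ge2$ arms, with graph distance $\rho$. A pull of $v$ returns $\bar r(v)\in[0,1]$ plus independent centered 1-subgaussian noise.

**Assumption 3.1** (Unimodality with separation)**.** There is an arm $v^*$ such that $\bar r$ decreases by at least $D\in(0,1]$ along every edge directed away from $v^*$.

This combines Assumptions 3.3 and 3.4 of Yu and Mannor, and it implies $D\ell\le2$. As in their theorem, the learner knows $\mathcal G$ and $D$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

### 3.1. The Search Profile

Fix any root $o$. Let $\mathcal V_a$ be the set of descendants of $a$, including $a$. A *budget* is a number $c\in\{1,4,16,\ldots\}$. Put

$$\lambda_c=\frac{3}{D\sqrt c},\qquad f_c(n)=\min\big\{1,\max\{D,\sqrt{n/c}\}\big\}.$$

A *cut at $a$* is a possibly empty set $\Pi\subseteq\mathcal V_a\setminus\{a\}$ in which no vertex descends from another. The *load* of a vertex $v$ is $(\lambda_c/\rho(a,v))^2$, and the load of a set is the sum over its vertices. The *remainder* of the cut is $U(\Pi)=\mathcal V_a\setminus\bigcup_{v\in\Pi}\mathcal V_v$.

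**Definition 3.1** (Search profile)**.** Working from the leaves upward, with $\max\emptyset=0$, let

$$h_c(a)=\min_{\Pi}\Big[f_c(|U(\Pi)|)+\max\{h_c(b):b\in U(\Pi),\ \rho(a,b)\ge3\lambda_c\}\Big],\tag{1}$$

where $\Pi$ ranges over the cuts at $a$ of load at most 1. The *profile* is the sequence $S_c=c\,\max_a h_c(a)$.

Informally, a cut of load 1 can be tested with $O(c)$ samples. The first term of (1) is the regret per round of a structureless bandit on what is left. The second term accounts for paying again further down.

Let $\bar c$ be the least budget that is at least $9d/D^2$.

- For $c<\bar c$, let $\Pi_c(a)$ be a minimizer in (1) of least load, let $U_c(a)$ be its remainder, and put $g_c(a)=cf_c(|U_c(a)|)$.
- For $c\ge\bar c$, let $\Pi_c(a)$ be the set of children of $a$, which has load at most 1. Put $U_c(a)=\{a\}$ and $g_c(a)=\bar cD$.

*Remark 1.* Each $S_c$ and its cuts can be computed with polynomially many operations in $m$. For each $a$ and each candidate value of the inner maximum, a knapsack recursion on $\mathcal V_a$ gives the least load for every size of the remainder.

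### 3.2. Minimax Regret

Let $\Delta(v)=\bar r(v^*)-\bar r(v)$. An algorithm that pulls $x_1,x_2,\ldots$ has regret $L_T=\mathbb E\sum_{t\le T}\Delta(x_t)$. Its regret *relative to $u$* is defined with $\bar r(u)$ in place of $\bar r(v^*)$. The minimax regret $L_T^*$ is the infimum over algorithms of the supremum of $L_T$ over all $\bar r$ satisfying Assumption 3.1. In $L_T^*$ the rewards are either all Bernoulli or all Gaussian with unit variance; the results hold for both. We write

$$\Lambda_T=\frac dD\log\Big(1+\frac{TD^2}{d}\Big),\qquad \mathcal C_T=\{\text{budgets }c:\ c<\bar c,\ c\le4T\}.$$

Note that $cD\lesssim D\min\{T,d/D^2\}\lesssim\Lambda_T$ for every $c\in\mathcal C_T$.

## 4. Sampling with a Reference Arm

We start from a known result on bandits without structure.

**Theorem 4.1** (Theorem 2 of Lattimore, 2015)**.** *Consider finitely many arms with means in $[0,1]$ and 1-subgaussian noise, and a horizon $n$. Let $B_i\in(0,n]$ satisfy $B_i\ge\min\{n,\sum_{j\ne i}n/B_j\}$ for all $i$. Then Unbalanced MOSS has regret at most $252B_i$ relative to each arm $i$.*

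**Algorithm 1** Sample$(n,a,p,P)$

1. **Input:** a length $n$, a favorite arm $a$, weights $p:\mathcal V\to[0,\infty)$, and $P>0$ with $\sum_up(u)\le P$.
2. Run Unbalanced MOSS for $n$ rounds on $a$ and the arms $u\ne a$ with $p(u)\ge1$. Use $B_a=\min\{n,P\}$ and $B_u=\min\{n,P+n/p(u)\}$.
3. Output the arm pulled in a uniformly random round.

**Lemma 4.2.** *The regret of Sample is at most $252P$ relative to $a$, and at most $252(P+n/\max\{1,p(u)\})$ relative to any arm $u$.*

Comparing two bad arms directly is expensive. The next routine lets them compete with a reference arm $z$, and reads its answer from the position of the winner. Fix $\delta=2^{-34}$.

**Algorithm 2** Test$(w,v,z)$

1. **Input:** $w\ne o$, $v\in\mathcal V_w$, and an arm $z$.
2. Let $u$ be the parent of $w$. Put $\gamma=D\rho(u,v)$ and $n=\lceil(1512/(\delta\gamma))^2\rceil$.
3. Let $y$ be the output of Sample$(n,z,\sqrt n\,\mathbf 1_{\{u,v\}},2\sqrt n)$. Answer *yes* if $\rho(y,v)<\rho(y,u)$, and *no* otherwise.

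**Lemma 4.3.** *If $v^*\in\mathcal V_v$, Test answers yes with probability at least $1-\delta$. If $v^*\notin\mathcal V_w$, it answers no with probability at least $1-\delta$. In all cases its regret is $\lesssim\Delta(z)/\gamma^2+1/\gamma$.*

The last routine tests a whole cut without paying for a union bound. For $v\in\Pi_c(b)$, put $\gamma_v=D\rho(b,v)$, and let $v'$ be the vertex at distance $\lceil\rho(b,v)/2\rceil$ from $b$ on the path to $v$.

**Algorithm 3** Sweep$(b,c,\Pi,z)$

1. **Input:** a subset $\Pi\subseteq\Pi_c(b)$ and an arm $z$.
2. For each $v\in\Pi$ in turn, repeat Test$(v',v,z)$ up to $n_v=1+\lceil\log_2(\rho(b,v)/\lambda_c)\rceil$ times. Abandon $v$ as soon as it has more answers no than yes.
3. Stop at the first $v$ that is not abandoned and return it. If there is none, return nothing.

**Lemma 4.4.** *With probability at least $1-3\sqrt\delta$, either Sweep returns some $v$ with $v^*\in\mathcal V_{v'}$, or it returns nothing and $v^*\notin\bigcup_{v\in\Pi}\mathcal V_v$. Its regret is*

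$$\lesssim c\,\Delta(z)+\sum_{v\in\Pi}\frac1{\gamma_v}+\sqrt c\;\mathbf 1\{v^*\ne b\}.$$

## 5. Multiscale Search on Trees

The MCS Algorithm keeps a stack of states $(a,c,p,P)$. It believes that $v^*\in\mathcal V_a$, and it tests a cut at budget $c$. A positive result moves it down the tree and lowers the budget. A negative result raises the budget. The weights $p$ record which arms have recently remained plausible, and $P$ is the regret that the algorithm intends to spend. We write $p(\mathcal V_v)=\sum_{u\in\mathcal V_v}p(u)$.

**Algorithm 4** Multiscale Cut Search (MCS)

(**Initialization**.) The stack holds the single state $(o,1,0,1)$. Repeat the following, where $(a,c,p,P)$ is the top state.

1. (Reference arm.) Let $z$ be the output of Sample$(c,a,p,P)$.
2. (Check.) Let the *base* $b$ be the ancestor of $a$ at distance $\lfloor\lambda_c/12\rfloor$, or $o$ if there is none. If $b\ne o$ and Test$(b,a,z)$ answers no, pop the stack and end the iteration.
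3. (Sweep.) Put $\Pi=\Pi_c(b)$, $U=U_c(b)$ and $g=g_c(b)$. If $c<\bar c$ and $P<g$, drop from $\Pi$ each $v$ with both $\gamma_v>64P/c$ and $\gamma_v\,p(\mathcal V_v)<1$. Run Sweep$(b,c,\Pi,z)$.
4. If Sweep returns $v$:
   - if $c\le\bar c$, *advance* by pushing $(v',c/4,p/2,P/2)$;
   - if $c>\bar c$, pop the stack.
5. If Sweep returns nothing, *escalate*:
   - if $P<g$, push $(b,4c,8p,8P)$;
   - if $P\ge g$, push $\big(b,\,4c,\,p/4+P\mathbf 1_U/(4|U|),\,P/2\big)$.

The initial state is never popped, and $\sum_up(u)\le P$ is preserved. Since $\lambda_1>\ell$, the cuts at budget 1 are empty, so the budget never falls below 1. The horizon is not an input.

**Theorem 5.1** (Regret on a given tree)**.** *Suppose that Assumption 3.1 holds. For every $T\ge1$, the MCS Algorithm satisfies*

$$L_T\lesssim\Lambda_T+\sum_{c\in\mathcal C_T}S_c.$$

**Corollary 5.2** (Size and degree)**.** *On every tree with $d\ge2$, the MCS Algorithm satisfies $L_T\lesssim\Lambda_T+F$, where*

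$$F=\begin{cases}\sqrt{dm}/D&\text{if }m\le d/D^2,\\[2pt] (d/D^2)\big(1+\log_d(mD^2/d)\big)&\text{otherwise.}\end{cases}$$

*Remark 2.* We have $F\le(d/D^2)\log_dm\le(\ell+1)d/D^2$. Hence the corollary improves the order of Theorem 5.1 of Yu and Mannor on every tree, under the same assumptions.

## 6. A Lower Bound for Every Tree

We now assume $D\ell\le1/8$. This strengthens the necessary condition $D\ell\le2$ by a constant factor, and it leaves room in $[0,1]$ for any vertex to be optimal.

**Theorem 6.1** (Lower bound)**.** *If $D\ell\le1/8$, then for every $T\ge1$,*

$$L_T^*\gtrsim\min\Big\{T,\ \Lambda_T+\max_{c\in\mathcal C_T}S_c\Big\}.$$

**Corollary 6.2** (Near-optimality)**.** *If $D\ell\le1/8$, then for every $T\ge1$ the MCS Algorithm satisfies $L_T\lesssim L_T^*\,\log\min\{2d\ell,1/D\}$.*

### 6.1. Exact Rates

The two theorems match whenever the sum of the profile is comparable to its largest term. This happens in all three examples.

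**Corollary 6.3.** *Suppose that $D\ell\le1/8$ and $T\ge9d/D^2$. Then:*

*(a) on a star-shaped tree, $L_T^*\asymp\Lambda_T$;*

*(b) on the comb of order $n$, $L_T^*\asymp\Lambda_T+\min\{n^{1/6}/D,\ D^{-10/9}\}$;*

*(c) on a complete tree, $L_T^*\asymp\min\{T,\Lambda_T+F\}$.*

*Remark 3.* The orders of $m$, $d$ and $\ell$ do not determine the regret. Let $D$ be small, $n\asymp D^{-2/3}$ and $T=\lceil27/D^2\rceil$. The comb has regret of order $D^{-10/9}$. Now hang a complete binary tree with about $n^2$ vertices below a path of length $n$. The three parameters keep their orders. Since $h_c(a)$ depends only on $\mathcal V_a$, the lower bound of (c) still applies, and with Corollary 5.2 it gives regret of order $D^{-5/3}$.

For Gaussian rewards, these guarantees can be combined with the optimal asymptotic constant of Combes & Proutiere (2014). It suffices to switch, at very large horizons, to a scheme in the style of Jin et al. (2021).

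**Proposition 6.4.** *For unit-variance Gaussian rewards and known $T$, there is an algorithm that satisfies the bound of Theorem 5.1 and also $\limsup_{T\to\infty}L_T/\log T\le\sum_{u:\rho(u,v^*)=1}2/\Delta(u)$.*

## 7. Discussion

The search profile describes the finite-time cost of a unimodal bandit tree by tree. We have not removed the logarithmic factor between its maximum and its sum on trees where many budgets contribute equally. The constants of MCS are very large, so it establishes rates and is not a practical method. It is also open whether the same rates are attainable without knowing $D$, and what replaces the profile on graphs with cycles.

## A. Proofs for Section 4

Every call of a routine uses fresh samples. Its regret and its error probability are understood conditionally on the past.

**Lemma A.1.** *Let $\Pi=\Pi_c(b)$.*

*(i) For each $u\in\mathcal V_b\setminus\{b\}$, the load of $\Pi\cap\mathcal V_u$ is at most the load of $u$.*

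*(ii) $\sum_{v\in\Pi}\gamma_v^{-2}\le c/9$ and $\sum_{v\in\Pi}\gamma_v^{-1}\le g_c(b)$.*

*Proof.* Both claims are immediate for $c\ge\bar c$, so let $c<\bar c$. If (i) failed, replacing $\Pi\cap\mathcal V_u$ by $u$ would lower the load and shrink the remainder. This contradicts the choice of $\Pi$.

The first inequality of (ii) restates that the load is at most 1. As $\gamma_v\le2$, it gives $\sum\gamma_v^{-1}\le c$, which settles the case $g_c(b)=c$. Otherwise $g_c(b)=\max\{cD,\sqrt{c|U|}\}$ with $U=U_c(b)$. The children of $b$ in $\Pi$ contribute at most $cD/9$. Any other $v\in\Pi$ has its parent in $U\setminus\{b\}$ and has at least a quarter of that parent's load. By (i) there are at most $4|U|$ such vertices. By Cauchy–Schwarz they contribute at most $\frac23\sqrt{c|U|}$. ∎

**Proof of Lemma 4.2.** Each participating arm $u\ne a$ has $n/B_u\le p(u)$, so the condition of Theorem 4.1 holds for $a$. It holds for $u$ trivially if $P\ge n$. If $P<n$, it holds because $\sum_{j\ne u}n/B_j\le n/P+P\le n/p(u)+P$. The theorem now covers all participating arms. For an arm with $p(u)<1$, use the trivial bound $n$. ∎

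**Proof of Lemma 4.3.** Only $u$, $v$ and $z$ are pulled. By Lemma 4.2, the regret relative to the best of them is at most $756\sqrt n$. So the regret is at most $n\Delta(z)+756\sqrt n$, and $n\lesssim\gamma^{-2}$ since $\gamma\le2$. By Markov's inequality, $y$ is worse than the best of the three by $\gamma/2$ or more with probability at most $1512/(\gamma\sqrt n)\le\delta$.

Suppose that $v^*\in\mathcal V_v$ and the answer is no. Then $y\notin\mathcal V_v$ and $\rho(y,v)\ge\rho(u,v)/2$. The path from $v^*$ to $y$ passes through $v$, so $\bar r(y)\le\bar r(v)-\gamma/2$.

Suppose that $v^*\notin\mathcal V_w$ and the answer is yes. Then $y\in\mathcal V_w$ and $\rho(y,u)\ge\rho(u,v)/2$. The path from $v^*$ to $y$ passes through $u$, so $\bar r(y)\le\bar r(u)-\gamma/2$. ∎

**Proof of Lemma 4.4.** At most one $v\in\Pi$ has $v^*\in\mathcal V_v$. By the gambler's ruin formula, it is abandoned with probability at most $\delta/(1-\delta)\le\sqrt\delta$.

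Call $v$ *wrong* if $v^*\notin\mathcal V_{v'}$. To survive $k$ tests it needs at least $k/2$ answers yes, which has probability at most $(2\sqrt\delta)^k$. So a wrong $v$ is tested at most twice in expectation. It is returned with probability at most $2\sqrt\delta\,4^{1-n_v}\le2\sqrt\delta\,(\lambda_c/\rho(b,v))^2$. The loads sum to at most 1, which proves the first claim.

Each test of $v$ has $\gamma\ge\gamma_v/2$. By Lemmas 4.3 and A.1(ii), the wrong vertices therefore cost $\lesssim c\Delta(z)+\sum_{v\in\Pi}1/\gamma_v$.

Vertices that are not wrong exist only if $v^*\ne b$. For $i\ge0$, consider those with $2^i\lambda_c\le\rho(b,v)<2^{i+1}\lambda_c$. They all descend from the vertex at distance $\lceil2^{i-1}\lambda_c\rceil$ from $b$ on the path to $v^*$, whose load is at most $4^{1-i}$. Each has load above $4^{-1-i}$, so by Lemma A.1(i) there are at most 16 of them. Each has $n_v\le i+2$ and $\gamma_v\ge2^i/\sqrt c$. Their total cost is

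$$\lesssim\sum_{i\ge0}(i+2)\big(4^{-i}c\Delta(z)+2^{-i}\sqrt c\big)\lesssim c\Delta(z)+\sqrt c.\qquad∎$$

## B. Proofs for Section 5

For a state $(a,c,p,P)$, define $\beta=P+Q$, where

$$Q=\begin{cases}0&\text{if }c>\bar c\text{ and }a=v^*,\\[2pt] \dfrac{c}{p(v^*)+(P/c)^3}&\text{otherwise.}\end{cases}$$

An advance to $v'$ is *sound* if $v^*\in\mathcal V_{v'}$. An escalation is *sound* if $v^*\in\mathcal V_b$ and $v^*$ descends from no vertex of the set passed to Sweep. An escalation is *charged* if $v^*\in U_c(b)$, and its *charge* is then $g_c(b)$. All other pushes have charge zero. Charged escalations are sound.

**Lemma B.1.** *The regret of one iteration is $\lesssim\beta$, evaluated at the top state.*

*Proof.* Every state satisfies

$$P\ge\min\{c,\bar c\}D/8.\tag{2}$$

Indeed, this holds initially and is preserved by each kind of push; when $P\ge g$, use $g\ge\min\{c,\bar c\}D$. Also, $\sqrt c\le2\beta$ whenever $Q>0$. This is clear if $P\ge\sqrt c$, and otherwise the denominator of $Q$ is at most $2\sqrt c$.

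The regret of Step 1 equals $c\,\mathbb E\Delta(z)$. It is at most $504\beta$: trivially if $P\ge c$, and by Lemma 4.2 if $P<c$.

The test in Step 2 has $\gamma\ge\max\{D,1/(4\sqrt c)\}$. It costs $\lesssim c\Delta(z)+\min\{1/D,\sqrt c\}$. If $Q>0$, the last term and the term $\sqrt c$ of Lemma 4.4 are at most $2\beta$. If $Q=0$, then $b=a=v^*$, so the latter term vanishes, and $1/D\le P$ by (2).

It remains to bound $\sum1/\gamma_v$ over the swept vertices. If $P\ge g$ or $c\ge\bar c$, it is at most $g\le8P$, by Lemma A.1 and (2). Otherwise each swept vertex has $1/\gamma_v\le(64P/c)\gamma_v^{-2}$ or $1/\gamma_v\le p(\mathcal V_v)$. The sum is then at most $64P/9+P$. ∎

**Lemma B.2.** *Suppose that a push changes $\beta$ to $\beta'$. Then $\beta'\le2^{11}\beta$. If the push is sound and has charge $\chi$, then $\beta'\le\frac34\beta+2^{11}\chi$.*

*Proof.* If $Q=0$, every push gives $Q'=0$. There are three kinds of push.

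*Advance.* Here $P'=P/2$ and $Q'=(c/4)/(p(v^*)/2+8(P/c)^3)\le Q/2$.

*Escalation with $P<g$.* Here $P'=8P$ and $Q'\le Q/2$. If the push is charged, then $\beta'\le\beta/2+8g$. If it is sound but not charged, then $v^*\in\mathcal V_v$ for a dropped vertex $v$. In that case $p(v^*)<1/\gamma_v$ and $(P/c)^3<(\gamma_v/64)^3\le1/\gamma_v$. Hence $Q>c\gamma_v/2>32P$, and $\beta'\le\frac34Q$.

*Escalation with $P\ge g$.* Here $P'=P/2$ and $Q'\le2^{11}Q$. Nothing was dropped, so a sound push is charged. For such a push:

- if $c\ge\bar c$, then $v^*=b$ and $Q'=0$;
- if $c<\bar c$ and $g=c$, then $P'/(4c)\ge1/8$, so $Q'\le2^{11}g$;
- otherwise $g^2\ge c|U|$ and $p'(v^*)\ge g/(4|U|)$, so $Q'\le16g$. ∎

**Lemma B.3.** *Among the pushes that make up any one stack, the escalations from a budget $c<\bar c$ have total charge at most $24S_c$. There is at most one escalation from each budget $c\ge\bar c$.*

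*Proof.* The second claim holds because no advance starts above $\bar c$.

For the first, follow the depth of the base along the stack. An escalation from a budget $c'$ reduces it by at most $\lambda_{4c'}/12=\lambda_{c'}/24$. Cut vertices at budget $4c'$ lie at distance at least $\lambda_{4c'}$ from the base. So an advance from $4c'$ increases the depth by at least $\lambda_{4c'}/2-\lambda_{c'}/12=\lambda_{c'}/6$. One push of each kind together gain at least $\lambda_{c'}/8$.

Take the pushes from one escalation from $c$ up to, but excluding, the next one. They return the budget to $c$, so they split into such pairs, and one pair has $c'=c$. The bases of successive escalations from $c$ thus gain at least $\lambda_c/8$ in depth.

The bases of the charged ones are ancestors of $v^*$. Split them into 24 classes according to their position in the sequence modulo 24. If $b,\tilde b$ are consecutive in a class, then $\rho(b,\tilde b)\ge3\lambda_c$. Moreover $\tilde b\in U_c(b)$, because $\tilde b$ lies between $b$ and $v^*\in U_c(b)$. By (1),

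$$g_c(b)\le c\,h_c(b)-c\,h_c(\tilde b).$$

The last base of a class has $g_c(b)\le c\,h_c(b)$. So each class has total charge at most $S_c$. ∎

**Proof of Theorem 5.1.** Attach a number $W$ to each state of the stack. The bottom state has $W=2$. A sound push of charge $\chi$ gives $W'=\frac34W+2^{11}\chi$, and an unsound push gives $W'=2^{11}W$. By Lemma B.2, $\beta\le W$ at every state. Define

$$Z=2^{11}\cdot(\text{total charge in the stack})-W_{\rm top}.$$

In terms of the value $W=W_{\rm top}$ before an iteration, $Z$ changes as follows.

| Outcome | Change of $Z$ |
|---|---|
| sound push | $W/4$ |
| pop that undoes an unsound push | $(1-2^{-11})W$ |
| unsound push | $-(2^{11}-1)W$ |
| pop that undoes a sound push | at least $-W/3$ |

With probability at least $1-4\sqrt\delta=1-2^{-15}$, the check and the sweep behave as stated in Lemmas 4.3 and 4.4. On this event, one of the first two rows applies, for the following reasons.

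- A pop in Step 2 implies $v^*\notin\mathcal V_a$, whereas a sound push always gives $v^*\in\mathcal V_a$.
- A pop in Step 4 implies $c>\bar c$ and $v^*\ne a$, whereas a sound push to such a budget gives $v^*=a$.
- If Step 2 does not pop, then $v^*\in\mathcal V_b$, and any push is sound by Lemma 4.4.

Hence the conditional expected change of $Z$ is at least $\big(\frac14(1-2^{-15})-2^{-4}\big)W\ge W/8$.

Let $N\le T$ be the number of iterations that start within the first $T$ rounds, and let the last of them finish. The event $\{i\le N\}$ is determined before iteration $i$, and only finitely many stacks are reachable in $T$ iterations. Summing the drift and using Lemma B.1 gives

$$L_T\lesssim\mathbb E\sum_{i\le N}W^{(i)}_{\rm top}\le8\,(\mathbb EZ_{\rm final}+2).$$

An iteration with budget $c>1$ is preceded by one with budget $c/4$, which lasts at least $c/4$ rounds. So every escalation in the final stack starts from a budget $c\le4T$. By Lemma B.3,

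$$Z_{\rm final}\lesssim\sum_{c\in\mathcal C_T}S_c+\bar cD\cdot\#\{\text{budgets }c:\bar c\le c\le4T\}.$$

The last term is $\lesssim\Lambda_T$, since $9d/D^2\le\bar c<36d/D^2$. The additive constant is absorbed by $S_1\ge1$. ∎

**Proof of Corollary 5.2.** Put $j=\max\{1,\lfloor\lambda_c^{-2}\rfloor\}$ and $q=j+1\ge\max\{2,cD^2/9\}$. Among the descendants of $a$ at distance $\lceil\lambda_c\rceil$, cut the $j$ with the largest subtrees, or all of them if there are fewer. The load is at most 1. Every remaining $b$ with $\rho(a,b)\ge3\lambda_c$ has $|\mathcal V_b|\le|\mathcal V_a|/q$. Induction on (1) gives

$$S_c\le c\sum_{k\ge0:\ q^k\le m}f_c(m/q^k).$$

In every term but the last, $m/q^k\ge cD^2/9$, so the term is at most $\min\{1,3\sqrt{m/(q^kc)}\}$. The last term exceeds this expression by at most $D$. Therefore

$$S_c\lesssim cD+\sqrt{cm}\qquad\text{and}\qquad S_c\lesssim c\big(1+\max\{0,\log_q(m/c)\}\big).$$

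Summing the first bound over $c<\bar c$ gives $O(\sqrt{dm}/D)$.

If $m>d/D^2$, write $c=4^{-i}\bar c$. Then $q\ge\max\{2,4^{-i}d\}$, so $\log d\le(1+2i)\log q$. Also $m/c\le4^imD^2/d$. The second bound gives $S_c\lesssim(1+i)4^{-i}F$, which sums to $O(F)$. ∎

## C. Proofs for Section 6

### C.1. Proof of Theorem 6.1

All means below lie in $[1/4,3/4]$. In both reward families, the Kullback–Leibler divergence between means $x$ and $y$ is then at most $6(x-y)^2$. We use the chain rule for divergence, Pinsker's inequality, and the Bretagnolle–Huber inequality $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$ (Lattimore & Szepesvári, 2020, Chapters 14–15). Fix an algorithm with worst-case regret $L$.

**Step 1: the term $\Lambda_T$.** This step is standard. Let $a$ have degree $d$, and put $\bar r(v)=\frac12-D\rho(a,v)$. Some neighbor $u$ of $a$ is pulled at most $L/(dD)$ times in expectation. Raising $\bar r(u)$ to $\frac12+D$ gives an admissible instance with optimum $u$, at divergence at most $x=24DL/d$. The event that $u$ is pulled more than $T/2$ times yields $2L\ge(TD/4)e^{-x}$. Hence $e^{2x}\ge1+xe^x\ge1+TD^2/d$, that is, $L\ge\Lambda_T/48$.

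Now fix $c\in\mathcal C_T$, and write $\lambda=\lambda_c$ and $H=S_c/c$. It remains to show that $L\gtrsim\min\{T,cH\}$. If $H\le2D$, this follows from $cD\lesssim\Lambda_T$. So assume $H>2D$.

**Step 2: from cuts to distributions.** Consider the cuts at $a$ of load at most $1/2$. Let $n(a)$ be the least size of a remainder among them, and let $y(a)$ be the least value of the inner maximum in (1). Put $e(a)=f_c(n(a))$. The topmost vertices of the union of the two minimizers form a cut of load at most 1. Its remainder is the intersection of the two remainders. Thus

$$h_c(a)\le e(a)+y(a).\tag{3}$$

Direct the edges of $\mathcal V_a$ away from the source $a$, and give the edge into $u$ a capacity equal to the load of $u$.

First join every vertex to a sink with capacity $1/(2n(a))$. Separating source from sink costs at least $\mathrm{load}(\Pi)+|U(\Pi)|/(2n(a))$ for some cut $\Pi$, and this is at least $1/2$. By the max-flow min-cut theorem there is a flow of value $1/2$. Doubling it gives a probability distribution $\pi_a$ on $\mathcal V_a$ with atoms at most $1/n(a)$.

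Next suppose that $y(a)>0$. Let $X_a$ consist of the topmost vertices of

$$\{b\in\mathcal V_a:\rho(a,b)\ge3\lambda,\ h_c(b)\ge y(a)\}.$$

Every cut of load at most $1/2$ leaves a vertex of $X_a$ in its remainder. So there is a flow of value $1/2$ from $a$ to $X_a$. Doubling it gives a distribution $\nu_a$ on $X_a$.

For $u\in\mathcal V_a\setminus\{a\}$, the capacities give

$$\pi_a(\mathcal V_u),\ \nu_a(\mathcal V_u)\le\frac{2\lambda^2}{\rho(a,u)^2}=\frac{18}{cD^2\rho(a,u)^2}.\tag{4}$$

In particular, the atoms of $\nu_a$ are at most $\min\{1/4,18/(cD^2)\}$.

**Step 3: a random instance.** Put $\theta=\min\{1,H/2\}>D$ and $k_0=\lfloor H-2\theta\rfloor$. Choose $a_0$ with $h_c(a_0)=H$ and with at least one child. This is possible because childless vertices minimize $h_c$.

Draw $a_{k+1}\sim\nu_{a_k}$ successively. Stop at the first index $K\ge k_0$ with $e(a_K)\ge\theta2^{k_0-K}$. By (3) and induction,

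$$h_c(a_k)\ge H-k\quad(k\le k_0),\qquad h_c(a_k)\ge2\theta\,2^{k_0-k}\quad(k_0\le k\le K),$$

and $y(a_k)>0$ for $k<K$. So all draws are defined. The process stops because the depth increases. Finally draw $v^*=a_{K+1}\sim\pi_{a_K}$.

For $j\le K$, define

$$\xi_j(u)=\begin{cases}2D\rho(a_j,u)&\text{if }u\text{ is on the path from }a_j\text{ to }a_{j+1},\\ 2D\rho(a_j,a_{j+1})&\text{if }j<K\text{ and }u\in\mathcal V_{a_{j+1}},\\ 0&\text{otherwise.}\end{cases}$$

Put

$$\bar r_k=\tfrac38-D\rho(a_0,\cdot)+\sum_{j<k}\xi_j,\qquad \bar r=\bar r_{K+1}+\tfrac\theta4\mathbf 1_{\{v^*\}}.$$

On the path from $a_0$ to $v^*$ we have $\bar r_{K+1}(u)=\frac38+D\rho(a_0,u)$. Along any other edge, directed away from this path, $\rho(a_0,\cdot)$ increases by 1 and no $\xi_j$ increases. So $\bar r$ satisfies Assumption 3.1, and every arm other than $v^*$ has gap at least $\theta/4$. Moreover $\frac14\le\bar r_k\le\bar r\le\frac34$.

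**Step 4: each stage is hard to see.** Put $A_k=\mathcal V_{a_{k+1}}$ for $k<k_0$, and $A_{k_0}=\{v^*\}$. Fix $k\le k_0$ and condition on $a_0,\ldots,a_k$. We claim that for every arm $u$,

$$\mathbb E\big(\bar r(u)-\bar r_k(u)\big)^2\le648/c\qquad\text{and}\qquad\Pr(u\in A_k)\le\tfrac12.\tag{5}$$

No vertex of $X_a$ descends from another. So for each $j\ge k$, at most one continuation $a_{k+1},\ldots,a_j$ has $u\in\mathcal V_{a_j}$, and its probability is at most $4^{k-j}$. For all other continuations $\xi_j(u)=0$, where we set $\xi_j=0$ for $j>K$.

Given that continuation, $\xi_j(u)=2D\rho(a_j,w)\mathbf 1\{a_{j+1}\in\mathcal V_w\}$ for a fixed vertex $w$. Namely, if $j<K$ and $u$ descends from a vertex of $X_{a_j}$, then $w$ is that vertex; otherwise $w=u$. By (4), the second moment is at most $72/c$. Minkowski's inequality gives

$$\Big\|\sum_{j\ge k}\xi_j(u)\Big\|_2\le\sum_{j\ge k}2^{k-j}\sqrt{72/c}=2\sqrt{72/c}.$$

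Likewise, at most one completed sequence $a_0,\ldots,a_K$ can lead to $v^*=u$. For it, put $i=K-k_0\le K-k$, so that $\theta\le2^ie(a_K)$.

- If $e(a_K)\le\sqrt{n(a_K)/c}$, then $\theta^2\Pr(v^*=u)\le\theta^24^{-i}/n(a_K)\le1/c$.
- Otherwise $e(a_K)=D<\theta$, so $i\ge1$. Then $\theta^2\Pr(v^*=u)\le4^iD^2\cdot4^{1-i}\cdot18/(cD^2)=72/c$.

Thus $\|\bar r(u)-\bar r_k(u)\|_2\le3\sqrt{72/c}$, which is the first part of (5).

If $K>k$, then $\Pr(u\in A_k)\le1/4$. Otherwise $K=k=k_0$, and the probability is at most $1/n(a_k)$. In this case $e(a_k)>D$, so $n(a_k)>cD^2=9/\lambda^2$. The vertex $a_k$ has a child, because $k=0$ or $h_c(a_k)\ge2$. If $n(a_k)$ were 1, that child would lie in a cut of load at most $1/2$. This would give $\lambda^2\le1/2$ and $n(a_k)>18$, a contradiction. So $n(a_k)\ge2$, and (5) follows.

**Step 5: adding the stages.** Extend the algorithm beyond $T$ by cycling through all arms. Put $s=\lceil c/32000\rceil$. Among the first $s$ pulls in $\mathcal V_{a_k}$, let $Y_k$ be the number that fall outside $A_k$.

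Condition on $a_0,\ldots,a_k$. Let $\mathbb P$ be the joint law of the remaining draws and of the history up to the choice of the $s$-th pull in $\mathcal V_{a_k}$, excluding its reward. Let $\mathbb P'$ be the same law with rewards generated by $\bar r_k$. Under $\mathbb P'$, the history is independent of the remaining draws. Since $\bar r=\bar r_k$ outside $\mathcal V_{a_k}$, (5) gives

$$\mathbb E'Y_k\ge s/2,\qquad\mathrm{KL}(\mathbb P'\|\mathbb P)\le6(s-1)\cdot648/c\le1/8.$$

By Pinsker's inequality, $\mathbb EY_k\ge s/4$. So $Y=\sum_{k\le k_0}Y_k$ lies in $[0,(k_0+1)s]$ and has mean at least $(k_0+1)s/4$.

The sets $\mathcal V_{a_k}\setminus A_k$ are disjoint and omit $v^*$. If $v^*$ is pulled at least $s$ times by round $T$, then all pulls counted in $Y$ occur by round $T$. Otherwise at least $T-s+1\ge T/2$ pulls are suboptimal. Therefore

$$L\ge\frac\theta4\,\mathbb E\min\{T/2,Y\}\ge\frac\theta{16}\min\{T/2,(k_0+1)s\}.$$

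If $H\ge2$, then $\theta=1$ and $k_0+1\ge H/3$. If $H<2$, then $\theta=H/2$ and the minimum is at least $c/32000$. In both cases $L\gtrsim\min\{T,cH\}$. ∎

### C.2. Proof of Corollary 6.2

Since $L_T\le T$, it suffices to compare $\sum_cS_c$ with $\Lambda_T+\max_cS_c$. We do so in two ways.

First, $h_c\le\ell+1$. Let $c_1=\max\mathcal C_T$. The budgets $c\le c_1D/(\ell+1)$ contribute $\lesssim c_1D\lesssim\Lambda_T$. Only $O(\log(1/D))$ other budgets lie in $\mathcal C_T$.

Second, while $\lambda_c>\ell$ we have $S_c=cf_c(m)$, which at least doubles from one budget to the next. These budgets contribute at most $2\max_cS_c$. The others satisfy $d^{-1/2}<\lambda_c\le\ell$, so there are $O(\log(2d\ell))$ of them. ∎

### C.3. Proof of Corollary 6.3

Here $\mathcal C_T$ consists of all budgets with $\lambda=\lambda_c>d^{-1/2}$, and $d/D\lesssim\Lambda_T$. In the cuts below, vertices that do not exist are omitted. If $\mathcal V_a$ is a path starting at $a$, then cutting at distance $\lceil\lambda\rceil$ gives

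$$h_c(a)\le f_c(\min\{|\mathcal V_a|,\lceil\lambda\rceil\}).\tag{6}$$

**(a)** Root the tree at a vertex of maximal degree. At the root, cut all vertices at distance $\lceil\sqrt d\,\lambda\rceil$. The load is at most 1, and at most $2d^{3/2}\lambda$ vertices remain. With (6), this gives $S_c\lesssim cD+c^{1/4}d^{3/4}D^{-1/2}$. The sum over $c<\bar c$ is $O(d/D)$.

**(b)** Root the comb at an end of its spine, and put $t=\lceil2\lambda\rceil$. At a spine vertex, cut the spine at distance $t$. Cut each of the first $t$ teeth at distance $\lceil2\lambda\sqrt t\,\rceil$ from the spine. The load is at most $1/2$, and $O(\lambda\min\{n,\lambda^{3/2}\})$ vertices remain. Every remaining vertex at distance at least $3\lambda$ lies in a tooth. With (6),

$$S_c\lesssim cD+\frac1D\min\Big\{\lambda^{1/4},\ \sqrt{n/\lambda},\ \frac1{D\lambda^2}\Big\}.$$

The minimum decays geometrically on both sides of $\lambda_*=\min\{n^{2/3},D^{-4/9}\}$. So $\sum_cS_c\lesssim\lambda_*^{1/4}/D$, which is the stated term.

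For the lower bound we may assume $\lambda_*\ge200$, since otherwise this term is $O(\Lambda_T)$. Choose $c$ with $\lambda_*/2<\lambda\le\lambda_*$, and put $R=\lambda^{3/2}/2\le n$. A cut at the root of load at most 1 has no vertex at distance below $\lambda$. It has at most $R^2/\lambda^2=\lambda/4$ vertices within distance $R$. So at least $3\lambda/4$ of the first $\lceil\lambda\rceil$ teeth keep $\lfloor R-\lambda\rfloor\ge R/2$ vertices each. Hence $S_c\gtrsim\min\{c,\sqrt{c\lambda^{5/2}}\}\gtrsim\lambda_*^{1/4}/D$.

**(c)** Corollary 5.2 gives the upper bound. For the lower bound, use the natural root and choose $c$ with $4.5/\kappa\le\lambda^2<18/\kappa$. Then $c\in\mathcal C_T$, $c\asymp d/D^2$ and $3\lambda<9$.

Since $t^2\le\frac94\kappa^{t-1}$ for all integers $t\ge1$, a vertex at distance $t$ from $a$ has load at least $2\kappa^{-t}$. So a cut of load at most 1 removes at most half of each level of $\mathcal V_a$. If the tree has height $J$, applying (1) every nine levels gives

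$$S_c\ge c\sum_{0\le j\le J/9}f_c(\kappa^{J-9j}/2).$$

As $\kappa^J\ge m/2$, the first term of the sum is $\gtrsim\min\{1,\sqrt{mD^2/d}\}$. If $m>d/D^2$, every $j\ge0$ with $\kappa^{9j}\le mD^2/d$ appears in the sum, with a term $\gtrsim1$. Thus $S_c\gtrsim F$ in both cases. ∎

### C.4. Proof of Proposition 6.4

Put $t=\log T$ and $\epsilon=t^{-1/8}$, and suppose that $5\epsilon<D$. Consider the following scheme.

1. Pull every arm $\lceil\sqrt t\,\rceil$ times. Let $\widehat r$ be the averages and $a$ their maximizer. Put $\widehat\Delta_u=\max\{D,\widehat r(a)-\widehat r(u)\}$.
2. Take $\lceil t^2\rceil$ fresh samples of $a$, and $\lceil2t/(\widehat\Delta_u-5\epsilon)^2\rceil$ fresh samples of each neighbor $u$ of $a$.
3. If all fresh averages are within $2\epsilon$ of $\widehat r$, commit to $a$. Otherwise start MCS.

The estimates below hold for fixed $(\mathcal G,D)$, uniformly in $\bar r$. With probability $1-o(t^{-2})$, all first averages are within $\epsilon$ of their means. In that case $a=v^*$, and sampling costs $\sum_u2t/\Delta(u)+o(t)$, with the sum over the neighbors of $v^*$. MCS, whose regret is $O(t)$, is then started with probability $o(1)$. On the complementary event, sampling and MCS cost $O(t^2)$.

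It remains to bound the chance of a wrong commitment. If $a\ne v^*$, some neighbor $u$ has $\bar r(u)\ge\bar r(a)+D$. Then either $\bar r(a)<\widehat r(a)-3\epsilon$, or $\bar r(u)-\widehat r(u)-2\epsilon\ge\widehat\Delta_u-5\epsilon$. In both cases the Gaussian tail bound shows that the scheme commits with probability at most $e^{-t}=1/T$.

The regret is thus at most $\sum_u2t/\Delta(u)+o(t)$. This is at most $3\Lambda_T$ for all $T$ above some threshold $T_0(\mathcal G,D)$. Use the scheme above $T_0$, and MCS otherwise. ∎
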